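\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Wasserstein Rates for learning Gaussian tail targets\\ with infinite-dimensional diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

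\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a distribution on a Hilbert space can be learned from $n$ samples when its log-density relative to a known Gaussian measure is Lipschitz, and we show that a diffusion model attains the optimal rate. If the covariance eigenvalues decay like $j^{-2\alpha}$ and the log-density is Lipschitz along Cameron--Martin directions, the minimax error is of order $(\log n)^{-\alpha-1}$ in every Wasserstein distance $\W_p$, $p<\infty$. The $\W_2$ error of the empirical measure is at least of order $(\log n)^{-\alpha+1/2}$. Our upper and lower bounds match up to dimension-free constants for all spectra of at most polynomial decay, and for isotropic targets in every dimension $d\ge\log_2 n$.

The upper bound rests on the dimension-free heat kernel estimate that Wang and Wang used to analyze sampling. We use it to design the forward process: each coordinate is noised at the fastest rate for which the nonlinear backward drift stays bounded. The score of this process can be learned at the required accuracy. The score of the usual process, which noises all coordinates at one rate, cannot be estimated consistently over the class.
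\end{abstract}

\section{Introduction}

Diffusion models \cite{song} generate data by reversing a noising process whose score has been estimated from samples. When the data are functions, such as solutions of differential equations or posterior draws in an inverse problem, a guarantee should not deteriorate as the resolution is refined. This has led to diffusion models posed directly on a Hilbert space \cite{kerrigan,pidstrigach}.

The sampling theory of these models is well developed. Pidstrigach et al.\ \cite{pidstrigach} proved a dimension-free Wasserstein bound. Wang and Wang \cite{wang} removed its exponential dependence on the time horizon for \emph{Gaussian tail} targets, which are Gaussian measures reweighted by a log-Lipschitz factor. Both results assume that an accurate score is given. The statistical theory, beginning with the near-minimax rates of Oko, Akiyama and Suzuki \cite{oko}, accounts for learning the score, but in a fixed dimension. To our knowledge, the corresponding problem in function space has remained open:
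\begin{quote}
\emph{How many samples are needed to learn a Gaussian tail target in infinite dimension, and can a diffusion model attain the optimal rate?}
\end{quote}

\textbf{In this work}, we answer both questions up to constant factors (Theorem~\ref{thm:minimax}). The rate is an explicit function of the spectrum and is the same for all $\W_p$. It is attained by a diffusion model whose learned score has a closed form. For example, when the Gaussian factor is Brownian motion in $L^2[0,1]$, accuracy $\eps$ takes $\exp(\Theta(\eps^{-1/2}))$ samples, whereas the empirical measure needs $\exp(\Omega(\eps^{-2}))$ in $\W_2$. Table~\ref{tab:rates} compares the rates.

\begin{table}[t]
\caption{Earlier rates and our results for learning from $n$ samples. In the Hilbert space rows the covariance eigenvalues are $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$.}
\label{tab:rates}
\begin{center}\scriptsize
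\begin{tabular}{@{}llll@{}}
\toprule
Target & Estimator and metric & Error & Result\\
\midrule
$s$-smooth on a cube, fixed $d\ge3$ & diffusion, $\W_1$ & nearly $n^{-(s+1)/(2s+d)}$ & \cite{oko}\\
Gaussian, Hilbert space & any $n$-point measure, $\W_2$ & $\Omega((\log n)^{-\alpha+1/2})$ & \cite{luschgy}\\
Gaussian tail, Hilbert space & diffusion, $\W_2$ & score error is assumed & \cite{wang}\\
\midrule
Gaussian tail, Hilbert space & diffusion and minimax, $\W_p$ & $\Theta((\log n)^{-\alpha-1})$ & This work: Cor.~\ref{cor:examples}\\
Lipschitz log-likelihood, Hilbert space & diffusion and minimax, $\W_p$ & $\Theta((\log n)^{-2\alpha-1})$ & This work: Cor.~\ref{cor:examples}\\
Gaussian tail, $C=I_d$, $d\ge\log_2n$ & diffusion and minimax, $\W_p$ & $\Theta\big(\min\{1,\frac{\log(ed/\log n)}{\log n}\}\big)$ & This work: Cor.~\ref{cor:examples}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

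\paragraph{Related work}~

\underline{Minimax rates}
Niles-Weed and Berthet \cite{nwb} found the Wasserstein rates for smooth densities in fixed dimension. Statistical guarantees for diffusion and flow models in that setting include \cite{oko,zhang,kwon,gao}. Without assumptions on a density, rates in function spaces are logarithmic and are governed by metric entropy \cite{singh,lei}. For Gaussian measures, the best approximation by $n$ atoms is known precisely \cite{luschgy}. Other infinite-dimensional results concern the estimation of maps: optimal transport maps \cite{ponnoprat,jin} and Lipschitz operators \cite{adcock}. The last of these also uses anisotropic Hermite expansions.

\underline{Forward processes and score estimators}
Frequency-dependent noising rates appear in blurring diffusion models \cite{hoogeboom}, and the choice of noise in a Hilbert space is studied in \cite{pidstrigach}. Our rates are chosen for a statistical reason. Our estimator is a regularized score of the noised empirical measure, an idea taken from \cite{zhang,wibisono}. We regularize by truncating the spectrum of the forward semigroup; spectral expansions were used for reflected diffusions in \cite{holk}. Keeping the Gaussian in all but finitely many coordinates is familiar from dimension reduction for inverse problems \cite{zahm}.

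\underline{Heat kernel estimates}
We take two ideas from \cite{wang}. First, once the Gaussian part is removed, the score is a damped average of the initial gradient, so it obeys dimension-free bounds at every point. Second, the score is a martingale after rescaling. Bounding its derivative by a covariance, with no Hessian assumption, follows \cite{fathi,brigati}. Our use of Girsanov's theorem follows \cite{chen}.

\medskip\noindent\textbf{Our contributions are as follows:}
\begin{itemize}
\item We construct a forward process whose modified score is bounded and $\mathcal O(1/t)$-Lipschitz in the norm of the Hilbert space (Theorem~\ref{thm:heat}). This gives a dimension-free sample bound for every spectrum (Corollary~\ref{cor:upper}).
\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}), which matches the upper bound when the spectrum decays at most polynomially (Theorem~\ref{thm:minimax}). It holds even if the log-density has a bounded Hessian. Unlike in fixed dimension, a second derivative does not improve the rate.
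\item We show that the score of the usual forward process cannot be learned uniformly over Gaussian tail targets from any finite number of samples (Proposition~\ref{prop:equal}).
\end{itemize}

\section{Preliminaries}

\subsection{Background and Setting}

Let $H$ be a separable Hilbert space of dimension $d\le\infty$. Let $C$ be a trace-class covariance with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots>0$. We identify $H$ with $\ell^2$ through the eigenbasis of $C$ and write $|\cdot|$ for its norm. The whitened coordinates of $x$ are $z_j=x_j/\sqrt{\lambda_j}$, so that $x=\sqrt Cz$. Under $\N(0,C)$, the sequence $z$ has the standard product Gaussian law $\gamma$. All gradients are taken in $z$, while all Wasserstein distances use the norm of $H$:
\[
\W_p(\mu,\nu)=\inf\big\{(\E|X-X'|^p)^{1/p}:\ X\sim\mu,\ X'\sim\nu\big\}.
\]
Fix $S=\diag(s_j)$ with $1=s_1\ge s_2\ge\dots>0$. It describes how strongly the density may depend on each coordinate.

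\begin{assumption}[Gaussian tail]\label{ass:tail}
The target $\mu$ is the law of $\sqrt CZ$, where $Z$ has a probability density $f=e^h$ relative to $\gamma$ and
\[
|h(z+v)-h(z)|\le L|Sv|\qquad\text{for all $z$ and all $v\in\ell^2$.}
\]
\end{assumption}

We write $\G(L)$ for this class. The subclass $\G(L,M)$ consists of the targets for which $h$ is a smooth function of finitely many coordinates and $\|\nabla^2h\|\le M$ everywhere, in operator norm. Here $L,M>0$.

For $S=I$, these two bounds are the Gaussian tail conditions of \cite{wang}, written in whitened coordinates with $C$ as the covariance of the Gaussian factor. For $S=\sqrt C$, Assumption~\ref{ass:tail} says that the log-density is Lipschitz on $H$. The target need not be log-concave.

The learner knows $C$, $S$ and $L$, and observes $n$ independent samples from $\mu$, with whitened coordinates $Z^1,\dots,Z^n$. The minimax risk over a class $\mathcal P$ is
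\[
\mathcal R_{n,p}(\mathcal P)=\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\E\,\W_p(\hat\mu,\mu).
\]

\paragraph{Forward and backward processes}
We noise the coordinates by independent Ornstein--Uhlenbeck (OU) processes,
\begin{equation}\label{eq:forward}
dZ_t=-WZ_t\,dt+\sqrt{2W}\,dB_t,\qquad Z_0\sim f\gamma,\qquad W=\diag(w_j),\quad w_j=\frac1{s_j\sqrt{\lambda_j}}.
\end{equation}
Thus $1=w_1\le w_2\le\cdots$. Let $P_t$ be the semigroup of \eqref{eq:forward}. The density of $Z_t$ relative to $\gamma$ is $f_t=P_tf$, and we call
\[
u_t=S^{-1}\nabla\log f_t
\]
the \emph{modified score}. In finite dimension, the time reversal $\bar Z_r=Z_{T-r}$ solves \cite{haussmann}
\begin{equation}\label{eq:backward}
d\bar Z_r=\big(-W\bar Z_r+2WS\,u_{T-r}(\bar Z_r)\big)dr+\sqrt{2W}\,d\bar B_r .
\end{equation}

\paragraph{Time discretization}
Fix a step $\tau$ and a horizon $T=N\tau$. Given a learned score $\hat u$, draw $Y_T\sim\gamma$ and set, for $t=T,T-\tau,\dots,\tau$,
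\begin{equation}\label{eq:scheme}
Y_{t-\tau}=e^{-\tau W}Y_t+2S(I-e^{-\tau W})\,\hat u_t(Y_t)+(I-e^{-2\tau W})^{1/2}\xi_t,
\end{equation}
with independent $\xi_t\sim\gamma$. The estimator $\hat\mu$ is the law of $\sqrt CY_0$ given the training data.

\paragraph{General Notations}
For a finitely supported multi-index $k$, let $H_k$ be the product Hermite polynomial, normalized in $L^2(\gamma)$. These polynomials form an orthonormal basis, and
\begin{equation}\label{eq:hermite}
P_tH_k=e^{-t\ip kw}H_k,\qquad\partial_jH_k=\sqrt{k_j}\,H_{k-e_j},\qquad\text{where }\ip kw=\sum_jk_jw_j .
\end{equation}
We write $\Pi_L$ for the projection onto the ball $\{|v|\le L\}$. The letters $K$ and $c$ denote positive constants that may change between lines and never depend on $d$, $n$ or $\eps$.

\subsection{Foundational Idea: Choosing the Rates from the Heat Kernel}

Let $d<\infty$. By reversibility, the law of $Z_0$ given $Z_t=z$ is
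\[
\nu_{t,z}(dy)\ \propto\ e^{h(y)}\,\N(e^{-tW}z,\,I-e^{-2tW})(dy).
\]
Since $\nabla P_tf=e^{-tW}P_t(f\nabla h)$, we obtain the averaging identity behind the estimates of \cite{wang}:
\begin{equation}\label{eq:average}
u_t(z)=e^{-tW}g_t(z),\qquad g_t(z)=\int S^{-1}\nabla h\,d\nu_{t,z},\qquad |g_t(z)|\le L .
\end{equation}
Identity \eqref{eq:average} holds for any positive rates $W$, so we are free to optimize them. In the space $H$, the nonlinear drift in \eqref{eq:backward} is $2\sqrt CWS\,u_t$. It is bounded by $2L$ as long as $\sqrt CWS\le I$. On the other hand, \eqref{eq:hermite} shows that faster rates leave fewer Hermite coefficients to be learned. The rates in \eqref{eq:forward} are the fastest that satisfy this constraint.

With this choice, errors in the score during the last $\eps$ units of time move a sample by only $\mathcal O(L\eps)$. At times $t\ge\eps$, every Hermite mode outside the finite set
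\begin{equation}\label{eq:index}
\Lambda_\eps=\{k:\ \ip kw\le1/\eps\}
\end{equation}
is damped by at least $e^{-t/\eps}$. We will show that it is enough to estimate the coefficients in $\Lambda_\eps$.

\section{Results}

Section~\ref{sec:heat} bounds the modified score. Section~\ref{sec:upper} constructs the estimator and bounds its error. Section~\ref{sec:lower} shows that this error is optimal, and Section~\ref{sec:examples} treats examples. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:infinite}.

\subsection{Lipschitz Bound of the Modified Score}\label{sec:heat}

\begin{theorem}\label{thm:heat}
Let $d<\infty$ and suppose that Assumption~\ref{ass:tail} holds. For all $t>0$ and all $z,z'$,
\[
|u_t(z)|\le Le^{-t},\qquad |u_t(z)-u_t(z')|\le\frac{L(1+L)}t\,|\sqrt C(z-z')| .
\]
Moreover, $\W_p\big(\mathrm{Law}(\sqrt CZ_t),\N(0,C)\big)\le2Le^{-t}$ for all $t\ge0$ and $1\le p<\infty$.
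\end{theorem}

The proof is in Appendix~\ref{pf:heat}. The Lipschitz bound is in the norm of $H$, although $h$ itself may be Lipschitz only in the much stronger Cameron--Martin norm. The price is a factor $1/t$, which is not integrable. Between times $t$ and $\eps$ it amplifies errors by a power of $t/\eps$, and the damping $e^{-t/\eps}$ outweighs any such power.

\subsection{Main Convergence Results}\label{sec:upper}

Fix $p\ge2$ and $\eps\in(0,1/2]$. Smaller $p$ are covered because $\W_p$ increases with $p$. Set
\begin{equation}\label{eq:parameters}
\kappa=2L(1+L),\qquad b=2p(2\kappa+3),\qquad\tau=\eps^b,\qquad N=\big\lceil b\log(1/\eps)/\tau\big\rceil .
\end{equation}
We first state what is required of a learned score.

\begin{assumption}\label{ass:score}
At each grid time $t\in\{\tau,\dots,T\}$, we have $|\hat u_t|\le L$ everywhere and
\[
\E\big|e^{tW/2}(\hat u_t-u_t)(Z_t)\big|^2\le B\big(e^{-t/(2\eps)}+\eps^b\big).
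\]
The expectation is over the training data and an independent forward process.
\end{assumption}

\begin{theorem}\label{thm:sampling}
Let $d<\infty$ and suppose that Assumptions~\ref{ass:tail} and~\ref{ass:score} hold. Then scheme \eqref{eq:scheme} with parameters \eqref{eq:parameters} satisfies
\[
\big(\E\,\W_p^p(\hat\mu,\mu)\big)^{1/p}\le K\eps,\qquad K=K(p,L,B).
\]
\end{theorem}

The proof is in Appendix~\ref{pf:sampling}. No Lipschitz bound on the learned score is needed.

Our estimator truncates the heat kernel to $\Lambda_\eps$ and then enforces the pointwise bound that the true score satisfies:
\begin{equation}\label{eq:estimator}
\hat c_k=\frac1n\sum_{i=1}^nH_k(Z^i),\qquad
\hat f_t=\sum_{k\in\Lambda_\eps}e^{-t\ip kw}\hat c_kH_k,\qquad
\hat u_t=e^{-tW/2}\,\Pi_L\Big(\frac{e^{tW/2}S^{-1}\nabla\hat f_t}{\hat f_t}\Big).
\end{equation}
We set $\hat u_t=0$ where $\hat f_t\le0$. Only the finitely many coordinates with $w_j\le1/\eps$ enter \eqref{eq:estimator}, so the estimator is defined for $d=\infty$ as well.

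\begin{theorem}\label{thm:score}
Let $d<\infty$ and suppose that Assumption~\ref{ass:tail} holds. If
\begin{equation}\label{eq:samples}
n\ge\max\big\{|\Lambda_\eps|^2,\ \eps^{-8b-8}\big\},
\end{equation}
then the score \eqref{eq:estimator} satisfies Assumption~\ref{ass:score} with $B=B(L)$.
\end{theorem}

The proof is in Appendix~\ref{pf:score}. None of the constants depends on $d$, and Appendix~\ref{app:infinite} passes to the limit.

\begin{corollary}\label{cor:upper}
For every $d\le\infty$, every $C$ and $S$, and every $n$ satisfying \eqref{eq:samples}, the diffusion model \eqref{eq:scheme}, \eqref{eq:estimator} satisfies
\[
\sup_{\mu\in\G(L)}\big(\E\,\W_p^p(\hat\mu,\mu)\big)^{1/p}\le K(p,L)\,\eps .
\]
\end{corollary}

\subsection{Minimax Optimality}\label{sec:lower}

The next bound applies to every estimator and every spectrum.

\begin{theorem}\label{thm:lower}
Let $n\ge100$. Let $m\le J\le d$ and $F$ be positive integers with $(2F)^m\binom Jm\ge n$. Then
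\[
\mathcal R_{n,1}(\G(L,M))\ge\frac{c_0\min\{1,L,M\}}{w_J\,m\,F^3},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. It uses random trigonometric polynomials with $m$-sparse frequencies, cut off on the small set where their derivatives are too large.

To match the two bounds, we ask that the first $\log_2n$ rates grow at most polynomially.

\begin{assumption}\label{ass:spectrum}
With $D=\lceil\log_2n\rceil$, we have $D\le d$ and $w_D\le\Gamma(D/j)^\Gamma w_j$ for all $j\le D$, where $\Gamma\ge1$.
\end{assumption}

Our main theorem identifies the minimax rate.

\begin{theorem}\label{thm:minimax}
Let $1\le p<\infty$, suppose that Assumption~\ref{ass:spectrum} holds, and define
\[
r_n=\sup_{D\le J\le d}\ \frac1{w_J}\min\Big\{1,\frac{\log(eJ/D)}D\Big\},
\]
where $J$ ranges over integers. For $n\ge n_0(p,L,\Gamma)$,
\[
c(L,M)\,r_n\ \le\ \mathcal R_{n,1}(\G(L,M))\ \le\ \mathcal R_{n,p}(\G(L))\ \le\ K(p,L,\Gamma)\,r_n .
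\]
There is $A=A(\Gamma)$ such that the upper bound is attained by the diffusion model \eqref{eq:scheme}, \eqref{eq:estimator} with $\eps=Ar_n$ if $Ar_n\le1/2$, and by $\N(0,C)$ otherwise.
\end{theorem}

The proof is in Appendix~\ref{pf:minimax}.

\begin{remark}
In Theorem~\ref{thm:minimax}, $1/\eps$ is at most a power of $\log n$. The model therefore has at most $\sqrt n$ coefficients, each an empirical mean, and it generates a sample in $(\log n)^{\mathcal O(1)}$ steps.
\end{remark}

The analysis of \cite{wang} starts from an accurate score for the process $dX_t=-\frac12X_t\,dt+\sqrt C\,dB_t$. Samples cannot supply such a score uniformly over the class, which is why we changed the forward process.

\begin{proposition}\label{prop:equal}
Let $d=\infty$ and $S=I$, and fix $t>0$. Let $\mathsf s_t$ be the $H$-valued score of the process $X$ above, started from $\mu$. There is $c=c(t,L,M)>0$ such that, for every $n$,
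\[
\inf_{\hat{\mathsf s}}\ \sup_{\mu\in\G(L,M)}\E\,|\hat{\mathsf s}(X_t)-\mathsf s_t(X_t)|^2\ge c .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:equal}.

\subsection{Rates for Gaussian Fields and Bayesian Inverse Problems}\label{sec:examples}

\begin{corollary}\label{cor:examples}
Let $\mathcal R_n$ be $\mathcal R_{n,p}(\G(L))$ or $\mathcal R_{n,p}(\G(L,M))$, with $1\le p<\infty$. The following hold for all large $n$.
\begin{enumerate}[(i)]
\item If $d=\infty$, $\lambda_j\asymp j^{-2\alpha}$ and $s_j\asymp j^{-\beta}$, with $\alpha>1/2$ and $\beta\ge0$, then $\mathcal R_n\asymp(\log n)^{-\alpha-\beta-1}$.
\item If $C=S=I_d$ and $d\ge\log_2n$, then, uniformly in $d$,
\[
\mathcal R_n\asymp\min\Big\{1,\frac{\log(ed/\log n)}{\log n}\Big\}.
\]
\item If $d=\infty$ and $\log w_j\asymp j^a$ for $j\ge2$, with $a>0$, then $\log(1/\mathcal R_n)\asymp(\log n)^{a/(a+1)}$.
\end{enumerate}
\end{corollary}

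The proof is in Appendix~\ref{pf:minimax}. In case (ii), for a fixed integer $k$ and large $d$, a sample of size $d^k$ gives error of order $1/k$. This is the absolute error, with no normalization by $\sqrt d$.

In case (i), it is not enough to learn the first $J=\mathcal O(\log n)$ coordinates and keep the Gaussian in the others. A linear $h$ can shift the mean of coordinate $J+1$ by $L/w_{J+1}$, which exceeds the minimax rate by a factor of order at least $\log n$. The set $\Lambda_\eps$ includes many more coordinates, at low degree.

Finally, consider a Bayesian inverse problem with prior $\N(0,C)$ and log-likelihood $-\frac12|G(x)-y|^2$, where the forward map $G$ is bounded and Lipschitz on $H$. The posterior satisfies Assumption~\ref{ass:tail} with $S=\sqrt C$. Then $W=C^{-1}$, and \eqref{eq:forward} becomes $dX_t=-C^{-1}X_t\,dt+\sqrt2\,dB_t$, which is driven by white noise. The resulting rate $(\log n)^{-2\alpha-1}$ is optimal over Lipschitz log-likelihoods. For the larger class $S=I$, the same rule gives $dX_t=-C^{-1/2}X_t\,dt+\sqrt2\,C^{1/4}dB_t$.

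\begin{remark}[Scope]
We assume that $C$, $S$ and $L$ are known. The constants in our upper bounds grow at least exponentially with $L$, and we do not claim that this dependence is optimal. In case (iii) we determine only the order of $\log(1/\mathcal R_n)$. Theorem~\ref{thm:sampling} applies to any learned score, but we verify its hypothesis for \eqref{eq:estimator} and not for a trained neural network.
\end{remark}

\newpage
\appendix
\section*{Appendix}
Section~\ref{app:proofs} contains the proofs. Section~\ref{app:infinite} extends the upper bound to infinite dimension.

\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:heat} (heat kernel estimate)}\label{pf:heat}

\begin{proof}
The first bound follows from \eqref{eq:average} and $W\ge I$.

For the second, let $y\sim\nu_{t,z}$ and $\xi=(I-e^{-2tW})^{-1/2}(y-e^{-tW}z)$. Differentiating the Gaussian kernel in $\nu_{t,z}$ along a direction $v$ gives
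\[
\partial_vg_t(z)=\mathrm{Cov}\big(S^{-1}\nabla h(y),\,\ip a\xi\big),\qquad a=(e^{2tW}-I)^{-1/2}v .
\]
Hence $|\partial_vg_t(z)|\le Lq$, where $q^2=\E\ip a\xi^2$. The density of $\xi$ is proportional to $\exp(\tilde h(\xi)-|\xi|^2/2)$, where $\tilde h$ is $L$-Lipschitz because $S\le I$. Gaussian integration by parts gives
\[
q^2=|a|^2+\E\big[\ip a\xi\ip a{\nabla\tilde h(\xi)}\big]\le|a|^2+L|a|q,
\]
so $q\le(1+L)|a|$. Since $e^{2x}-1\ge x^2$ for $x\ge0$,
\[
|a|\le\frac{|W^{-1}v|}t=\frac{|S\sqrt Cv|}t\le\frac{|\sqrt Cv|}t .
\]
As $u_t=e^{-tW}g_t$, this proves the Lipschitz bound.

For the last claim, fix $T'>t$. Run \eqref{eq:backward} from forward time $T'$ down to $t$, together with a stationary OU process driven by the same Brownian motion. Let $E_s$ be $\sqrt C$ times their difference at forward time $s$. Since $\sqrt CWS=I$ and $W\ge I$,
\[
|E_t|\le e^{-(T'-t)}|E_{T'}|+\int_t^{T'}2Le^{-s}\,ds .
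\]
The $L^p$ norm of $E_{T'}$ is bounded uniformly in $T'$. Letting $T'\to\infty$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{pf:sampling}

\begin{proof}
Here $K$ depends only on $p,L,B$. By \eqref{eq:parameters}, $e^{-T}\le\eps^b$ and $1\le T\le K/\eps$.

We index all processes by forward time, so the backward processes run from $T$ down to $0$. Let $\bar t$ be the smallest grid time that is at least $t$. Scheme \eqref{eq:scheme} is the restriction to the grid of a process $Y$ that solves \eqref{eq:backward} with the score replaced by $\hat u_{\bar t}(Y_{\bar t})$. For a path $\omega$, define
\[
\Delta_t(\omega)=\hat u_{\bar t}(\omega_{\bar t})-u_t(\omega_t).
\]
Then $|\Delta_t|\le2L$, and $\Delta_t$ depends only on the training data and the path on $[t,T]$.

\emph{Step 1: the error along the true process.}
By \eqref{eq:average} and the Markov property,
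\[
\M_t:=g_t(Z_t)=\E\big[S^{-1}\nabla h(Z_0)\,\big|\,Z_s,\ s\ge t\big]
\]
is a reverse martingale bounded by $L$, with $\M_0=S^{-1}\nabla h(Z_0)$. Its increments are orthogonal, so
\[
\int_0^T\E|\M_t-\M_{\bar t}|^2dt\le\tau\sum_{i=1}^N\big(\E|\M_{(i-1)\tau}|^2-\E|\M_{i\tau}|^2\big)\le\tau L^2 .
\]
We decompose
\[
\Delta_t(Z)=(\hat u_{\bar t}-u_{\bar t})(Z_{\bar t})+(e^{-\bar tW}-e^{-tW})\M_{\bar t}+e^{-tW}(\M_{\bar t}-\M_t).
\]
For $t\ge\eps$ and $w>0$ we have $e^{-tw/2}(1-e^{-\tau w})\le\tau/\eps$, and $(\tau/\eps)^2\le\eps^b$. Assumption~\ref{ass:score} therefore gives, for $t\in[\eps,T]$,
\begin{equation}\label{eq:true}
\E|e^{tW/2}\Delta_t(Z)|^2\le K\big(e^{-t/(2\eps)}+\rho(t)\big),\qquad\int_\eps^T\rho(t)\,dt\le K\eps^{b-1},
\end{equation}
where $\rho(t)=\eps^b+\E|\M_t-\M_{\bar t}|^2$.

\emph{Step 2: the error along the sampler.}
Let $\mathsf P_t$ be the joint law of the training data and the path of $Z$ on $[t,T]$. Let $\mathsf Q_t$ be the corresponding law for $Y$. The backward drifts differ by $2WS\Delta$, which is bounded because $d<\infty$. By Girsanov's theorem,
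\[
\KL(\mathsf P_t\|\mathsf Q_t)=\KL(f_T\gamma\|\gamma)+\int_t^T\E|W^{1/2}S\Delta_s(Z)|^2\,ds .
\]
The Gaussian logarithmic Sobolev inequality and Theorem~\ref{thm:heat} bound the first term by $L^2e^{-2T}/2$. For the second, we use $we^{-sw}\le1/\eps$ for $s\ge\eps$, together with \eqref{eq:true}. This gives
\[
\KL(\mathsf P_t\|\mathsf Q_t)\le K\big(e^{-t/(2\eps)}+\eps^{b-2}\big),\qquad t\in[\eps,T].
\]
Since $|\Delta_t|\le2L$, Pinsker's inequality and \eqref{eq:true} give
\[
\E|\Delta_t(Y)|^2\le\E|\Delta_t(Z)|^2+4L^2\,\mathrm{TV}(\mathsf P_t,\mathsf Q_t)\le K\big(e^{-t/(4\eps)}+\tilde\rho(t)\big),
\]
where $\tilde\rho=\rho+\eps^{b/2-1}$ has integral at most $K\eps^{b/2-2}$ over $[\eps,T]$. Using $|\Delta_t|^p\le(2L)^{p-2}|\Delta_t|^2$, and H\"older's inequality in $t$, we obtain
\begin{equation}\label{eq:sampler}
\big(\E|\Delta_t(Y)|^p\big)^{1/p}\le K\big(e^{-t/(4p\eps)}+\tilde\rho(t)^{1/p}\big),\qquad
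\int_\eps^T\tilde\rho(t)^{1/p}\,dt\le K\eps^{b/(2p)-2}.
\end{equation}

\emph{Step 3: the coupling.}
Let $E_t=\sqrt C(Z_t-Y_t)$. By Theorem~\ref{thm:heat}, we can couple $Z_T$ and $Y_T$, independently of the data, so that $(\E|E_T|^p)^{1/p}\le2Le^{-T}$. Drive both backward equations by the same Brownian motion. Since $\sqrt CWS=I$,
\[
-\frac{d}{dt}E_t=-WE_t+2\big(u_t(Z_t)-u_t(Y_t)\big)-2\Delta_t(Y).
\]
On $[\eps,T]$, Theorem~\ref{thm:heat} gives $-\frac d{dt}|E_t|\le\frac\kappa t|E_t|+2|\Delta_t(Y)|$. On $[0,\eps]$ we use only that both scores are bounded by $L$, which gives $-\frac d{dt}|E_t|\le4L$. By Gr\"onwall's inequality,
\[
|E_0|\le4L\eps+(T/\eps)^\kappa|E_T|+2\int_\eps^T(t/\eps)^\kappa|\Delta_t(Y)|\,dt .
\]
Take $L^p$ norms, and use \eqref{eq:sampler} and $(T/\eps)^\kappa\le K\eps^{-2\kappa}$:
\[
\big(\E|E_0|^p\big)^{1/p}\le4L\eps+K\eps^{b-2\kappa}+K\eps\int_1^\infty x^\kappa e^{-x/(4p)}dx+K\eps^{b/(2p)-2-2\kappa}.
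\]
Our choice of $b$ makes the last exponent equal to $1$, so the right side is at most $K\eps$. Given the data, $(\sqrt CZ_0,\sqrt CY_0)$ is a coupling of $\mu$ and $\hat\mu$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}\label{pf:score}

\begin{proof}
Here $K$ depends only on $L$, and $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. The bound $|\hat u_t|\le L$ holds by construction. The function $h$ is $L$-Lipschitz, and $\int h\,d\gamma\le0$ by Jensen's inequality. Gaussian concentration therefore gives
\begin{equation}\label{eq:moments}
\int f^q\,d\gamma\le e^{q^2L^2/2},\qquad q\ge0 .
\end{equation}

\emph{Step 1: the coefficients.}
The density $f$ is unbounded, so we truncate it in the analysis. Let $R=n^{1/4}$ and
\[
c_k=\int H_kf\,d\gamma,\qquad\tilde c_k=\frac1n\sum_{i=1}^nH_k(Z^i)\mathbf 1_{\{f(Z^i)\le R\}} .
\]
Let $\mathcal E$ be the event that $f(Z^i)\le R$ for all $i$. On $\mathcal E$ we have $\hat c_k=\tilde c_k$ for all $k$, and
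\[
\mathbb P(\mathcal E^c)\le nR^{-5}\int f^6d\gamma\le Kn^{-1/4}.
\]
Each $\tilde c_k$ has variance at most $R/n$. Up to sign, its bias is the $k$th Hermite coefficient of $f\mathbf 1_{\{f>R\}}$. Bessel's inequality and $|\Lambda_\eps|\le\sqrt n$ give
\begin{equation}\label{eq:coefficients}
\E\sum_{k\in\Lambda_\eps}(\tilde c_k-c_k)^2\le\frac{R|\Lambda_\eps|}n+\frac1R\int f^3d\gamma\le Kn^{-1/4}.
\end{equation}

\emph{Step 2: the numerator and denominator.}
Put $V_t=e^{tW/2}S^{-1}\nabla f_t$ and $\hat V_t=e^{tW/2}S^{-1}\nabla\hat f_t$. Let $\delta_k=\tilde c_k-c_k$ for $k\in\Lambda_\eps$, and $\delta_k=-c_k$ otherwise. Note that $w_j\le\ip kw$ whenever $k_j\ge1$. On $\mathcal E$, \eqref{eq:hermite} therefore gives
\[
\|\hat f_t-f_t\|_2^2+\|\hat V_t-V_t\|_2^2\le\sum_k\delta_k^2\Big(1+\sum_j\frac{k_j}{s_j^2}\Big)e^{-t\ip kw}.
\]
For $k\in\Lambda_\eps$ we have $\sum_jk_j/s_j^2\le\ip kw^2\le\eps^{-2}$. For the other indices we use $e^{-t\ip kw}\le e^{-t/\eps}$ and
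\[
\sum_kc_k^2\Big(1+\sum_j\frac{k_j}{s_j^2}\Big)=\|f\|_2^2+\|S^{-1}\nabla f\|_2^2\le(1+L^2)\|f\|_2^2\le K .
\]
Together with \eqref{eq:coefficients}, this yields
\begin{equation}\label{eq:linear}
\E\big[\mathbf 1_{\mathcal E}\big(\|\hat f_t-f_t\|_2+\|\hat V_t-V_t\|_2\big)\big]\le K\big(e^{-t/(2\eps)}+\eps^{-1}n^{-1/8}\big).
\end{equation}

\emph{Step 3: the ratio.}
Let $v=e^{tW/2}u_t=V_t/f_t$ and $\hat v=e^{tW/2}\hat u_t$. Both have norm at most $L$, by \eqref{eq:average} and \eqref{eq:estimator}. We claim that, pointwise,
\begin{equation}\label{eq:ratio}
f_t\,|\hat v-v|\le2|\hat V_t-V_t|+4L|\hat f_t-f_t| .
\end{equation}
If $\hat f_t\ge f_t/2$, then, since $\Pi_L$ is a contraction that fixes $v$,
\[
|\hat v-v|\le\frac{|\hat V_t-\hat f_tv|}{\hat f_t}\le\frac2{f_t}\big(|\hat V_t-V_t|+L|\hat f_t-f_t|\big).
\]
Otherwise $f_t\le2|\hat f_t-f_t|$, and \eqref{eq:ratio} follows from $|\hat v-v|\le2L$.

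Since $Z_t$ has density $f_t$, \eqref{eq:linear} and \eqref{eq:ratio} give
\[
\E|(\hat v-v)(Z_t)|^2\le4L^2\,\mathbb P(\mathcal E^c)+2L\,\E\Big[\mathbf 1_{\mathcal E}\int f_t|\hat v-v|\,d\gamma\Big]\le K\big(e^{-t/(2\eps)}+\eps^{-1}n^{-1/8}\big).
\]
By \eqref{eq:samples}, $\eps^{-1}n^{-1/8}\le\eps^b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

In this subsection $K$ and $c$ are absolute constants. We use three standard facts.
\begin{enumerate}[(a)]
\item \emph{Fano's inequality} \cite{tsybakov}. Suppose that each of $Q\ge2$ distributions has KL divergence at most $\eta$ from a common reference. Any rule that identifies one of them from $n$ samples has average error probability at least $1-(n\eta+\log2)/\log Q$.
\item \emph{Dudley's bound} \cite{vershynin}. Let $(U_\theta)$ be linear combinations of the same independent random signs, indexed by a subset of $\R^q$ of diameter at most $4$. If $(\E|U_\theta-U_{\theta'}|^2)^{1/2}\le a|\theta-\theta'|$ and some $U_\theta$ is zero, then $\E\sup_\theta|U_\theta|\le Ka\sqrt q$.
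\item \emph{Lasry--Lions regularization} \cite{lasry}. If $\phi$ is bounded and $1$-Lipschitz on $\R^J$, then
\[
\phi^\eta(y)=\sup_{y'}\inf_{y''}\Big\{\phi(y'')+\frac{|y'-y''|^2}{4\eta}-\frac{|y-y'|^2}{2\eta}\Big\}
\]
is $1$-Lipschitz, has an $\eta^{-1}$-Lipschitz gradient, and satisfies $|\phi^\eta-\phi|\le\eta$.
\end{enumerate}

\begin{lemma}\label{lem:cutoff}
For every periodic set $\Omega\subset\R^J$ there is a smooth $\chi:\R^J\to[0,1]$ with the same periods such that $\chi=1$ on $\Omega$, $\chi=0$ at distance at least $3/4$ from $\Omega$, and $|\nabla\chi|+\|\nabla^2\chi\|\le K$.
\end{lemma}

\begin{proof}
Apply (c) with $\eta=1/16$ to $\phi=\min\{1,\mathrm{dist}(\cdot,\Omega)\}$. Convolve the result with a smooth probability density supported in the ball of radius $1/16$. This gives a smooth periodic function within $1/8$ of $\phi$, with gradient at most $1$ and Hessian at most $16$ in norm. Compose it with a fixed smooth function into $[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.
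\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Xi$ be the set of $\zeta\in\R^J$ with exactly $m$ nonzero entries, each in $\{\pm1/F,\pm2/F,\dots,\pm1\}$. Then $|\Xi|=(2F)^m\binom Jm\ge n$. For $\sigma\in\{-1,1\}^\Xi$, define
\[
U_\sigma(y)=|\Xi|^{-1/2}\sum_{\zeta\in\Xi}\sigma_\zeta\big(\cos\ip\zeta y+\sin\ip\zeta y\big).
\]
The functions in parentheses are orthonormal and have mean zero under the uniform measure on $[0,2\pi F]^J$. In this proof $\|\cdot\|_2$ refers to that measure.

\emph{Step 1: local derivative bounds.}
Let $\zeta$ be uniform on $\Xi$, let $|v|\le1$, and let $q\in\{1,2,3\}$. The signs of the entries of $\zeta$ are independent given their absolute values, and $\sum_j\zeta_j^2v_j^2\le1$. By Khintchine's inequality,
\[
\E\ip\zeta v^{2q}\le15\,\E\Big(\sum_j\zeta_j^2v_j^2\Big)^q\le15\,\E\sum_j\zeta_j^2v_j^2\le\frac{15m}J .
\]
Now let $\sigma$ be uniformly random. By H\"older's inequality, for every $y$ and all unit vectors $v_1,\dots,v_q$,
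\[
\E|\partial_{v_1}\cdots\partial_{v_q}U_\sigma(y)|^2\le30m/J .
\]
Fix $y_0$, and consider the process $(y,v)\mapsto\partial_v^2U_\sigma(y)$ on $\{|y-y_0|\le1,\ |v|\le1\}$. It vanishes at $v=0$. By the cases $q=2$ and $q=3$, it satisfies (b) with $a=K\sqrt{m/J}$ in dimension $2J$. Hence
\[
\E\sup_{|y-y_0|\le1}\|\nabla^2U_\sigma(y)\|\le K\sqrt m .
\]
Also $\E U_\sigma(y_0)^2\le2$ and $\E|\nabla U_\sigma(y_0)|^2\le2m$. By Taylor's formula,
\[
\Theta_\sigma(y_0):=\sup_{|y-y_0|\le1}\big(|U_\sigma|+|\nabla U_\sigma|+\|\nabla^2U_\sigma\|\big)(y)\qquad\text{satisfies}\qquad\E\,\Theta_\sigma(y_0)\le K\sqrt m .
\]

\emph{Step 2: global derivative bounds.}
Let $\Omega_\sigma=\{\Theta_\sigma\le A_0\sqrt m\}$, and let $\chi_\sigma$ be its cutoff from Lemma~\ref{lem:cutoff}. For each $y$ we have $\mathbb P(y\notin\Omega_\sigma)\le K/A_0$ and $\E U_\sigma(y)^4\le12$. By the Cauchy--Schwarz inequality,
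\[
\E\|\chi_\sigma U_\sigma-U_\sigma\|_2^2\le(12K/A_0)^{1/2}\le1/32
\]
for a large absolute constant $A_0$. Thus at least half of all $\sigma$ satisfy $\|\chi_\sigma U_\sigma-U_\sigma\|_2\le1/4$. Call these sign vectors good.

Let $\bar U_\sigma$ be $\chi_\sigma U_\sigma$ minus its mean. Since $U_\sigma$ has mean zero, $\|\bar U_\sigma-U_\sigma\|_2\le1/4$ for good $\sigma$. Every point in the support of $\chi_\sigma$ is within distance $1$ of $\Omega_\sigma$. The product rule therefore gives
\begin{equation}\label{eq:global}
|\bar U_\sigma|+|\nabla\bar U_\sigma|+\|\nabla^2\bar U_\sigma\|\le K\sqrt m\qquad\text{everywhere.}
\end{equation}

\emph{Step 3: a packing.}
By Hoeffding's inequality, a Hamming ball of radius $|\Xi|/4$ contains at most a fraction $e^{-|\Xi|/8}$ of all sign vectors. Greedy selection gives a set $\mathcal S$ of at least $\frac12e^{|\Xi|/8}$ good vectors with pairwise Hamming distance at least $|\Xi|/4$. For distinct $\sigma,\sigma'\in\mathcal S$ we have $\|U_\sigma-U_{\sigma'}\|_2\ge1$, and so
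\[
\|\bar U_\sigma-\bar U_{\sigma'}\|_2\ge1/2,\qquad\|\bar U_\sigma\|_2\le5/4 .
\]

\emph{Step 4: the targets.}
Let $\Phi$ be the standard normal distribution function, and set
\[
\psi_\sigma(z)=\bar U_\sigma\big(2\pi F\Phi(z_1),\dots,2\pi F\Phi(z_J)\big),\qquad
f_\sigma=1+\frac{\delta s_J}{F^2\sqrt m}\,\psi_\sigma,\qquad\delta=c\min\{1,L,M\}.
\]
The change of variables sends $\gamma$ to the uniform measure, so $\int f_\sigma\,d\gamma=1$. It acts on each coordinate separately, so \eqref{eq:global} gives
\[
|\psi_\sigma|\le K\sqrt m,\qquad|\nabla\psi_\sigma|\le KF\sqrt m,\qquad\|\nabla^2\psi_\sigma\|\le KF^2\sqrt m .
\]
For a small enough $c\le1/10$, it follows that $1/2\le f_\sigma\le3/2$, that $|S^{-1}\nabla\log f_\sigma|\le L$, and that $\|\nabla^2\log f_\sigma\|\le M$. The corresponding target $\mu_\sigma$ thus belongs to $\G(L,M)$. Moreover,
\[
\KL(f_\sigma\gamma\|\gamma)\le\int(f_\sigma-1)^2d\gamma\le2\delta^2\le1/50 .
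\]

As a function of $x\in H$, the difference $\psi_\sigma-\psi_{\sigma'}$ has Lipschitz constant at most $KF\sqrt{m/\lambda_J}$. Using it as a test function gives, for distinct $\sigma,\sigma'\in\mathcal S$,
\[
\W_1(\mu_\sigma,\mu_{\sigma'})\ge\frac{\sqrt{\lambda_J}}{KF\sqrt m}\cdot\frac{\delta s_J}{F^2\sqrt m}\,\|\bar U_\sigma-\bar U_{\sigma'}\|_2^2\ge\frac{\delta}{4K\,w_JmF^3}.
\]
An estimator whose error is below half of this separation identifies $\sigma$. Since $|\Xi|\ge n\ge100$, fact (a) shows that identification fails with average probability at least
\[
1-\frac{|\Xi|/50+\log2}{|\Xi|/8-\log2}\ge\frac12 .
\]
This proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:examples}}\label{pf:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The middle inequality follows from $\G(L,M)\subset\G(L)$ and $\W_1\le\W_p$.

For the lower bound, let $J\ge D$, $F=1$ and $m=\lceil D/\log_2(2J/D)\rceil$. Then $m\le D\le J$ and
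\[
2^m\binom Jm\ge\Big(\frac{2J}D\Big)^m\ge2^D\ge n,\qquad\frac1m\ge\frac12\min\Big\{1,\frac{\log(eJ/D)}D\Big\}.
\]
Apply Theorem~\ref{thm:lower} and take the supremum over $J$.

For the upper bound we may assume $p\ge2$. Let $\eps=Ar_n$ with $A\ge16$, and put $\ell(y)=-\log(1-e^{-y})$. Every $k\in\Lambda_\eps$ is supported on $\{j:\eps w_j\le1\}$ and satisfies $1\le\exp(D(1-\eps\ip kw)/8)$. Summing over all multi-indices with this support gives
\[
\log|\Lambda_\eps|\le\frac D8+\sum_{j:\,\eps w_j\le1}\ell\Big(\frac{D\eps w_j}8\Big).
\]
For $j\le D$, Assumption~\ref{ass:spectrum} and $r_n\ge1/(Dw_D)$ give $D\eps w_j\ge(A/\Gamma)(j/D)^\Gamma$. For $j>D$, the definition of $r_n$ gives $\eps w_j\ge A\min\{1,\log(ej/D)/D\}$. If $\eps w_j\le1$, this minimum must equal its second term, so $D\eps w_j\ge A\log(ej/D)$. Since $\ell$ is decreasing,
\[
\frac{\log|\Lambda_\eps|}D\le\frac18+\int_0^1\ell\Big(\frac{Ax^\Gamma}{8\Gamma}\Big)dx+\int_1^\infty\ell\Big(\frac{A\log(ex)}8\Big)dx .
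\]
Both integrals are finite for $A=16$, and they tend to zero as $A\to\infty$ by dominated convergence. Fix $A=A(\Gamma)$ so that the right side is at most $1/4$. Then $|\Lambda_\eps|^2\le e^{D/2}\le n$ for $n\ge100$.

Assumption~\ref{ass:spectrum} with $j=1$ gives $1/\eps\le\Gamma D^{\Gamma+1}$. Hence \eqref{eq:samples} holds for $n\ge n_0(p,L,\Gamma)$. If $\eps\le1/2$, Corollary~\ref{cor:upper} gives the bound. If $\eps>1/2$, then $\W_p(\mu,\N(0,C))\le2L\le4L\eps$, by Theorem~\ref{thm:heat} and Appendix~\ref{app:infinite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In case (i), $w_j\asymp j^{\alpha+\beta}$, so Assumption~\ref{ass:spectrum} holds with a fixed $\Gamma$. The function $x^{-\alpha-\beta}\log(ex)$ is bounded on $[1,\infty)$, so $r_n\asymp D^{-\alpha-\beta-1}$.

In case (ii), $w_j=1$. We may take $\Gamma=1$, and the supremum in $r_n$ is attained at $J=d$.

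In case (iii), at most $K(\log(1/\eps))^{1/a}$ coordinates satisfy $w_j\le1/\eps$, and each $k_j$ is at most $1/\eps$. Hence $\log|\Lambda_\eps|\le K(\log(1/\eps))^{1+1/a}$. Corollary~\ref{cor:upper} then applies with $\log(1/\eps)=c(\log n)^{a/(a+1)}$ for small $c$. For the lower bound, apply Theorem~\ref{thm:lower} with $m=J=\lceil(\log n)^{1/(a+1)}\rceil$ and $F=\lceil n^{1/J}\rceil$. These satisfy $\log(w_JmF^3)\le K(\log n)^{a/(a+1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equal}}\label{pf:equal}

\begin{proof}
For $J\ge2$, let $f^J=1+\delta\sin z_1\sin z_J$. For a small $\delta=\delta(L,M)\le1/2$, all these targets belong to $\G(L,M)$ and have KL divergence at most $\delta^2$ from the Gaussian. Under the process with equal rates, the density at time $t$ relative to $\gamma$ is
\[
f^J_t=1+\delta\,a(z_1)a(z_J),\qquad a(y)=e^{-(1-e^{-t})/2}\sin(e^{-t/2}y).
\]
The score is $\mathsf s_t(x)=-x+\sqrt C\,\nabla\log f_t^J$. The first coordinate of $\mathsf s_t(x)+x$ is therefore
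\[
\psi^J=\delta\,a'(z_1)a(z_J)/f_t^J .
\]
Let $J'\ne J$. Under $\gamma$, given $(z_1,z_J)$, the value $a(z_{J'})$ has sign opposite to $a(z_J)$ with probability $1/2$. On that event $|\psi^J-\psi^{J'}|\ge|\psi^J|$. The functions $\psi^J$ are thus pairwise separated in $L^2(\gamma)$ by a positive constant depending only on $t$ and $\delta$.

Since $f_t^J\ge1/2$, the squared loss in the statement is at least half of the squared $L^2(\gamma)$ loss for $\psi^J$. There are infinitely many values of $J$, so Fano's inequality bounds this loss from below by a constant independent of $n$.
\end{proof}

\section{Passage to infinite dimension}\label{app:infinite}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For $d<\infty$, combine Theorems~\ref{thm:sampling} and~\ref{thm:score}. For $d=\infty$ we project, as in \cite{pidstrigach,wang}. Let $\pi_q$ be the projection onto the first $q$ coordinates, and let $\mu^q$ and $\hat\mu^q$ be the images of $\mu$ and $\hat\mu$ under $\pi_q$. The density of $\mu^q$ relative to the Gaussian is
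\[
f^{(q)}(z)=\int f(z,z')\,\gamma(dz'),
\]
where $z'$ denotes the remaining coordinates. Integrating the inequality $f(z+v,z')\le e^{L|Sv|}f(z,z')$ shows that $\mu^q$ satisfies Assumption~\ref{ass:tail} with the same $L$.

Take $q$ so large that $w_j>1/\eps$ for all $j>q$. Then $\Lambda_\eps$ and $\hat u$ involve only the first $q$ coordinates. Consequently $\hat\mu^q$ is the output of the $q$-dimensional algorithm trained on the projected samples, and the remaining coordinates of $\hat\mu$ keep their Gaussian law. By the finite-dimensional case and the triangle inequality,
\[
\big(\E\,\W_p^p(\hat\mu,\mu)\big)^{1/p}\le K\eps+\Big(\int|x-\pi_qx|^p\,d\mu\Big)^{1/p}+\Big(\int|x-\pi_qx|^p\,d\N(0,C)\Big)^{1/p}.
\]
Bound \eqref{eq:moments} for $f^{(q)}$ and Fatou's lemma give $f\in L^2(\gamma)$. Since $C$ is trace class, both $\N(0,C)$ and $\mu$ therefore have finite moments of all orders. The last two terms tend to zero as $q\to\infty$, by dominated convergence.

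The same limit, applied to the last claim of Theorem~\ref{thm:heat} at $t=0$, shows that $\W_p(\mu,\N(0,C))\le2L$ also holds for $d=\infty$.
\end{proof}

\end{document}
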